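# A Column Generation Algorithm for Nonlinear Programming Using Only Binding Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy's algorithm solves a convex program with a strictly feasible point and a compact feasible region. It forms penalty functions from the constraints that are within $\epsilon>0$ of binding in a restricted master. We show that $\epsilon$ can be set to zero if the objective of the master and the rule for retaining columns are changed. With $m$ constraints, a linear programming master and at most $m+3$ columns give convergence for every convergent penalty function.

If the subproblems are solved to a prescribed accuracy, an error of order $\delta$ is reached in $O(d^3\log(M/\delta))$ iterations. Here $d\le m$ is the dimension spanned by the vectors of constraint values, and $M$ bounds their length. An exactly solved nonlinear master with $O(d)$ columns reduces the count to $O(d\log(M/\delta))$.

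When ties in the subproblem may be broken unfavorably, the latter count is optimal in the worst case among column generation methods that penalize only binding constraints. Such methods also need at least $m+1$ columns, and Murphy's own master can fail at $\epsilon=0$.

---

We consider the nonlinear programming problem (NLP)

(1) $$\text{maximize } f(x)$$

subject to

(2) $$g_i(x)\le 0\quad\text{for } i=1,\ldots,m,$$

with $f$ concave and each $g_i$ convex on $\mathbb R^n$. We assume that the feasible region lies in a compact set $X$ and that a point $x^0$ satisfying (2) strictly is known.

Murphy [9] joined the Generalized Programming of Dantzig and Wolfe [1] to the penalty methods of Fiacco and McCormick [3]. His restricted master has at most $m+3$ columns. The rows within $\epsilon$ of binding at its optimum are placed in a penalty function, whose maximizer supplies the next column. His main theorem gives convergence for each fixed $\epsilon>0$, with no bound on the number of iterations. For computation he suggests an $\epsilon$ so small that, in effect, only binding rows are selected.

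That suggestion is not safe. With three constraints his algorithm can spend $\lfloor 1/(4\epsilon)\rfloor$ iterations far from the optimum, and at $\epsilon=0$ it can stay there forever (Theorem 2). We keep his hypotheses, his subproblem and the constraints of his master, but choose the solution of the master so that a volume determined by the columns grows. The convergence theorem then holds at $\epsilon=0$ with the same bound on the number of columns. For sufficiently accurate subproblems it holds with a geometric rate whose ratio depends only on a dimension (Theorem 1). We first state the algorithm and compare it with earlier work, and then prove convergence and the lower bounds.

## Statement of the Algorithm

Scale the constraints so that $g(x^0)=-\mathbf 1$, where $g=(g_1,\ldots,g_m)$ and $\mathbf 1$ is the vector of ones. Norms are Euclidean and logarithms are natural. We use the following quantities:

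- $f^*$ is the optimal value, and $G$ is the maximum of $f^*-f$ on the feasible region.
- $d$ is the dimension of the linear span of $g(X)$. Thus $d\le m$, and $d\le n+1$ if the constraints are affine.
- $M$ is an upper bound for $\|g(x)\|$ on $X$. In particular $M\ge\sqrt m$.

A *column* is a pair $(y,a)$ that is a convex combination of pairs $(x,g(x))$ with $x\in X$. It satisfies $g(y)\le a$ and $\|a\|\le M$. When we make a column out of a nonnegative combination of vectors $a$, we scale the coefficients to sum to one and apply them to the points $y$ as well.

The iterations are grouped in stages $s=1,2,\ldots$. Set $\gamma_s=(4M)^{-2^s}$ for $s\ge0$. Stage $s$ has an *anchor* column $(\hat x,-h)$ with $h\ge\gamma_{s-1}\mathbf 1$. The first anchor is $(x^0,-\mathbf 1)$. The stage also has *working* columns $(y_j,a_j)$, $j=1,\ldots,q$, and it begins with $q=0$. The restricted master (RM) has the constraints

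(3) $$w_1a_1+\cdots+w_qa_q\le h,\qquad w\ge0 .$$

After division by $1+\sum_jw_j$ these are the constraints of the master in [9], with the anchor as the initial column. Every solution of (3) gives a point

(4) $$x=\frac{\hat x+w_1y_1+\cdots+w_qy_q}{1+w_1+\cdots+w_q}$$

that is feasible in NLP.

Within a stage we divide row $i$ by $h_i$, so that the right side of (3) becomes $\mathbf 1$. The working vectors then lie in a fixed subspace of dimension $d$ and have length at most $B=M/\gamma_{s-1}$. Put $L=1/\gamma_s$. Iteration $k$ has four steps.

*Step 1.* Choose a solution of (3) by Rule A or Rule B below, using the same rule throughout. Let $x_k$ be the trial solution (4), and let $I_k$ index the rows of (3) that hold with equality. If $q=0$, then $x_k=\hat x$ and $I_k$ is empty.

*Step 2.* Let $p_k$ solve the penalty subproblem

(5) $$\underset{x\in X}{\text{maximize}}\quad Q_k(f(x))-\sum_{i\in I_k}P_k(g_i(x)).$$

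*Step 3.* Let $\theta$ be the largest of $0$ and the $g_i(p_k)$ with $i\in I_k$. The new column, before its rows are divided by the $h_i$, is

(6) $$(y,a)=\frac{(p_k,g(p_k))+\theta\,(x^0,-\mathbf 1)}{1+\theta}.$$

The entries of $a$ in the rows $I_k$ are nonpositive.

*Step 4.* Test whether (3), with the new column included, has a solution whose weights sum to $L$.

- If so, the stage ends. Form the column corresponding to (4) for this solution. The next anchor is $1-\gamma_s$ times this column plus $\gamma_s(x^0,-\mathbf 1)$. Discard the old anchor and all working columns.
- If not, incorporate the new column as the rule prescribes. When $q=0$ it becomes the first working column.

Because of this test, every solution of (3) in Step 1 has $\sum_jw_j<L$. Each rule also supplies multipliers $\pi\ge0$ that vanish outside $I_k$. Hence the new column satisfies

(7) $$\pi\cdot a\le0 .$$

**Rule A.** Put $\kappa=1/(40d^2)$ and $T=1/(5d)$. For $z=0,1,\ldots$ let
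$$\omega_z=\frac{(1+\kappa)^z}{4d\max_j\|a_j\|}.$$
Let $\ell$ be the concave piecewise linear function with $\ell(0)=0$ that has slope $1/\omega_0$ on $[0,\omega_0]$ and slope $1/\omega_z$ on $[\omega_z,\omega_{z+1}]$. In Step 1 we

(8) $$\text{maximize }\ \ell(w_1)+\cdots+\ell(w_q)\quad\text{subject to (3).}$$

Only the pieces that meet $[0,L]$ matter, so (8) is a linear program. Let $\pi$ be optimal multipliers for the rows of (3), and write $v_j=w_ja_j$.

To incorporate $a$, add to it the nonnegative multiple of $\sum_jv_j$ that gives a vector $c$ with $\pi\cdot c=0$. Write

(9) $$c=\alpha_1v_1+\cdots+\alpha_qv_q+u,\qquad u\perp v_1,\ldots,v_q,$$

and scale $c$ by a positive factor so that $\max\{\|\alpha\|,\|u\|/\kappa\}=1$.

- If $\|u\|=\kappa$, *append* $c$ as a working column.
- Otherwise let $\alpha_{j^*}$ be a largest entry of $\alpha$, and *merge*: replace column $j^*$ by $(1-T\alpha_{j^*})v_{j^*}+Tc$.

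Lemma 1 shows that these operations are well defined.

**Rule B.** Let $\Pi=\{\pi\ge0:\sum_i\pi_i=1\}$. For $\pi\in\Pi$ with all $\pi\cdot a_j>0$, define

(10) $$\hat a_j=\frac{a_j}{\pi\cdot a_j},\qquad H(\pi)=\mathrm{Id}+\sum_j\hat a_j\hat a_j^{\mathsf T},\qquad V(\pi)=\tfrac12\log\det H(\pi),\qquad \sigma_j=\hat a_j^{\mathsf T}H(\pi)^{-1}\hat a_j .$$

In Step 1 let $\pi$ minimize $V$. As long as the least $\sigma_j$ is below $1/50$, drop a column attaining it and minimize again. Then take

(11) $$w_j=\frac{\sigma_j}{(\sigma_1+\cdots+\sigma_q)\,(\pi\cdot a_j)} .$$

In Step 4 the new column is simply appended.

We measure the error of the subproblem by

(12) $$\eta_k=\max\bigl\{0,\ f^*-f(p_k),\ g_i(p_k)\text{ for } i\in I_k\bigr\}.$$

As in [9], a penalty function is *convergent* if, along any subsequence on which $I_k$ is a fixed set $I$, each limit point of the $p_k$ maximizes $f$ over $\{x\in X: g_i(x)\le0,\ i\in I\}$. Since $X$ is compact and there are finitely many sets $I$, this implies $\eta_k\to0$. We use nothing else about (5), so inexact maximization is allowed provided that $\eta_k\to0$.

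## Comments on the Algorithm

Including nearly binding constraints is the classical protection against jamming; see Zoutendijk [16] and the example of Wolfe [13]. The simplex method uses only binding constraints, but it can take exponentially many steps [6].

After [9], O'Neill and Widhelm [11] used penalty functions to accelerate Lagrangian column generation. Larsson, Migdalas and Patriksson [7] gave a general convergence theory for column generation that permits dropping. The closest quantitative result we know is that of Johnson and Guestrin [5], whose working set method maintains a feasible point and converges linearly. In our terms it requires a strongly concave objective. Its subproblems include every constraint whose boundary meets a region around the iterates, and the guaranteed progress depends on the size of that region.

Polynomial bounds on the number of subproblems are known for central cutting plane methods applied to the Lagrangian dual [8, 12, 14], and primal solutions can be recovered from such methods [10]. Halbey, Welzel and Pokutta [4] obtain logarithmic dependence on the accuracy from linear subproblems over the whole feasible region. These methods do not select constraints. In particular, a center interior to the dual region gives every constraint a positive multiplier. We know of no earlier polynomial bound for general convex programs in which each subproblem contains only constraints binding at a feasible solution of the master.

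Our tools come from that literature. The merge in Rule A is a primal form of the step in the simplices method of Yamnitsky and Levin [14], and (8) approximates a logarithmic objective of the Eisenberg–Gale type [2]. The function $V$ and the test for dropping are Vaidya's [12], with an identity term as in [8]. What we change is the treatment of the conditions $\pi\ge0$. They are enforced, but they contribute nothing to the volume or the barrier. Complementary slackness therefore holds exactly, and the proofs below show that the potential still grows.

The set $I_k$ may be reduced to the support of $\pi$, since (7) remains true. This support can be taken to have at most $d$ elements: among nonnegative vectors supported on the binding rows, choose a basic one with the same products $\pi\cdot a_j$. This also preserves $\sum_i\pi_i=\sum_jw_j\,\pi\cdot a_j$.

As in [9], "binding" refers to a row of RM. For an affine constraint it means precisely that $g_i(x_k)=0$.

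The geometric rate requires $\eta_k\le\gamma_s$ in stage $s$. For convex $X$, the logarithmic barrier with coefficient $\gamma_s/m$ has this accuracy by the usual duality bound [3].

Our bounds count subproblems in exact arithmetic. Rule B calls for the exact minimum of an explicit convex function, while Rule A needs only linear programs and linear algebra. We have not tested either rule numerically.

## Proof of Convergence

We first bound the length of a stage under each rule.

**Lemma 1.** Rule A is well defined and keeps the working vectors linearly independent, so that $q\le d$. A stage has at most $30d^3\log(260d^3BL)$ iterations.

*Proof.* The first working vector is nonzero, since otherwise the test in Step 4 would succeed. Suppose that $a_1,\ldots,a_q$ are independent.

At an optimum of (8), $\pi\cdot a_j$ is a supergradient of $\ell$ at $w_j$ if $w_j>0$, and it is at least $1/\omega_0$ if $w_j<\omega_0$. The definition of $\ell$ gives $\pi\cdot v_j\le1+\kappa$ in all cases. By complementary slackness,

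(13) $$\|\pi\|\le\sum_i\pi_i=\sum_j\pi\cdot v_j\le(1+\kappa)d .$$

Thus $\pi\cdot a_j<1/\omega_0$, which forces $w_j\ge\omega_0$. Consequently

(14) $$1\le\lambda_j\le1+\kappa,\qquad\text{where }\lambda_j=\pi\cdot v_j .$$

It follows that $w$ nearly maximizes the product of the weights. Indeed, if $w'>0$ satisfies (3), then $\sum_j\lambda_jw'_j/w_j\le\sum_j\lambda_j$. Applying $\log t\le t-1$ to $t=\lambda_jw_j'/w_j$ gives

(15) $$\sum_j\log\frac{w'_j}{w_j}\le\sum_j(\lambda_j-1-\log\lambda_j)\le\frac{d\kappa^2}{2}.$$

Let $D$ be the $q$-dimensional volume of the parallelepiped spanned by $v_1,\ldots,v_q$. With the first working column, $D=\|v_1\|\ge1$, because some row is binding. At all times

(16) $$D\le\prod_j\|v_j\|\le(BL)^d .$$

Now suppose that the test in Step 4 fails. Then $c\ne0$, since a nontrivial nonnegative combination equal to zero would make the sum of the weights in (3) unbounded. The scaling after (9) is therefore possible.

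Put $v'_j=(1-T\alpha_j)v_j$. For an append, let $v'_{q+1}=Tc$. For a merge, add $Tc$ to $v'_{j^*}$. In both cases the $v'_j$ are positive multiples of the new working vectors, and

(17) $$\sum_jv'_j=\sum_jv_j+Tu\le(1+T\kappa)\mathbf 1 .$$

So the vectors $v'_j/(1+T\kappa)$ describe a solution of the new RM.

For an append, the volume spanned by the $v'_j$ is $D\,T\kappa\prod_j(1-T\alpha_j)$. For a merge it is at least the volume of their projection on the old span. That volume is $D\prod_{j\ne j^*}(1-T\alpha_j)$, because the projection of $v'_{j^*}$ has coefficient one on $v_{j^*}$. Both volumes are positive. Hence independence is preserved, and (15) applies to the new RM. Let $D'$ be the volume at its solution.

After an append, since $\prod_j(1-T\alpha_j)\ge1-dT=4/5$,

(18) $$\frac{D'}{D}\ge\frac45\,T\kappa\,\exp\Bigl(-dT\kappa-\frac{d\kappa^2}{2}\Bigr)\ge\frac1{260d^3}.$$

In a merge, $\|\alpha\|=1$ and $\|u\|<\kappa$. From $0=\pi\cdot c=\sum_j\alpha_j\lambda_j+\pi\cdot u$, together with (13) and (14),
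$$\Bigl|\sum_j\alpha_j\Bigr|\le\kappa\sqrt d+(1+\kappa)d\kappa\le\frac{0.06}{d}.$$
Since $\sum_j|\alpha_j|\ge1$, the positive entries of $\alpha$ sum to at least $0.47$. Therefore $\alpha_{j^*}\ge0.47/d$ and $-\sum_{j\ne j^*}\alpha_j\ge0.41/d$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain

(19) $$\log\frac{D'}{D}\ge\frac{0.41\,T}{d}-T^2-dT\kappa-\frac{d\kappa^2}{2}\ge\frac1{30d^2}.$$

There are at most $d-1$ appends after the first column. By (16), (18) and (19), the number of merges is at most
$$30d^2\bigl[d\log(BL)+(d-1)\log(260d^3)\bigr].$$
The stage has at most $d+1$ other iterations, and $d+1\le30d^2\log(260d^3)$. ∎

We turn to Rule B. After a failed test, linear programming duality gives a $\bar\pi\in\Pi$ such that

(20) $$\bar\pi\cdot a_j\ge1/L\quad\text{for all working columns, including the new one.}$$

Thus the domain of $V$ is nonempty. The minimum is attained, because $V\to\infty$ when any $\pi\cdot a_j\to0$.

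For $\pi'\in\Pi$ write $t_j=\hat a_j\cdot(\pi'-\pi)$, with $\hat a_j$ evaluated at $\pi$. The gradient of $V$ is $-\sum_j\sigma_j\hat a_j$, so at a minimizer $\pi$,

(21) $$\sum_j\sigma_jt_j\le0\quad\text{for every }\pi'\in\Pi .$$

Taking $\pi'$ to be each unit vector shows that the weights (11) satisfy (3). Since $\pi\cdot\sum_jw_ja_j=1$, every row with $\pi_i>0$ is binding, as was claimed. Also, $\sum_j\sigma_j$ is at most the rank of $H-\mathrm{Id}$, and hence at most $d$. Therefore $q\le50d$ at the end of Step 1.

By the Cauchy–Binet formula, $\log\det(\mathrm{Id}+\sum_je^{\xi_j}\hat a_j\hat a_j^{\mathsf T})$ is the logarithm of a nonnegative combination of exponentials of linear forms in $\xi$. It is thus convex in $\xi$, and its gradient at $\xi=0$ is $\sigma$. Taking $\xi_j=-2\log(1+t_j)$ gives, for any two points of the domain,

(22) $$V(\pi')-V(\pi)\ge-\sum_j\sigma_j\log(1+t_j).$$

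When $q=0$ we have $V=0$.

**Lemma 2.** Under Rule B, appending a column raises the minimum of $V$ by at least $0.018$.

*Proof.* Let $V_+$ be the new function and $\pi'$ a point of its domain. If $q=0$, then $V_+(\pi')\ge\frac12\log2$, because $\pi'\cdot a\le\|a\|$.

Otherwise let $\pi$ be the minimizer from Step 1, at which all $\sigma_j\ge1/50$. Put $\nu_j=|t_j|/(1+t_j)$ and $\nu^2=\sum_j\nu_j^2$. Then
$$(\pi'-\pi)^{\mathsf T}H(\pi')(\pi'-\pi)=\|\pi'-\pi\|^2+\nu^2\le2+\nu^2 .$$
By (7), $0<\pi'\cdot a\le(\pi'-\pi)\cdot a$. The determinant formula for a rank one change and the Cauchy–Schwarz inequality now give

(23) $$V_+(\pi')-V(\pi')=\frac12\log\Bigl(1+\frac{a^{\mathsf T}H(\pi')^{-1}a}{(\pi'\cdot a)^2}\Bigr)\ge\frac12\log\Bigl(1+\frac1{2+\nu^2}\Bigr).$$

Define
$$\psi(\nu)=\log(1+\nu)-\frac{\nu}{1+\nu}=\int_0^\nu\frac{z\,dz}{(1+z)^2}.$$
The quantity $t_j-\log(1+t_j)$ equals $\psi(\nu_j)$ if $t_j\le0$. If $t_j>0$, it equals $\int_0^{\nu_j}z(1-z)^{-2}dz\ge\psi(\nu_j)$. Moreover $\psi(\nu)/\nu^2=\int_0^1z(1+\nu z)^{-2}dz$ is decreasing, so $\sum_j\psi(\nu_j)\ge\psi(\nu)$. By (21) and (22),

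(24) $$V(\pi')-V(\pi)\ge\sum_j\sigma_j\bigl(t_j-\log(1+t_j)\bigr)\ge\psi(\nu)/50 .$$

The right sides of (23) and (24) are both nonnegative. The first exceeds $0.018$ when $\nu\le5$, and the second does when $\nu\ge5$. ∎

**Lemma 3.** Under Rule B, dropping a column lowers the minimum of $V$ by at most $0.016$.

*Proof.* Give the dropped column the index $0$, so that $\sigma_0\le1/50$ and $\sigma_0\le\sigma_j$ for all $j$. Sums in this proof are over $j\neq0$.

At the old minimizer $\pi$, put $b_j=\hat a_0^{\mathsf T}H^{-1}\hat a_j$. The Cauchy–Schwarz inequality and the bound $\hat a_0^{\mathsf T}H^{-1}(H-\mathrm{Id})H^{-1}\hat a_0\le\sigma_0$ give

(25) $$|b_j|\le\sqrt{\sigma_0\sigma_j}\le\sigma_j,\qquad\sum b_j^2\le\sigma_0(1-\sigma_0).$$

Let $V_-$ be the function after the drop, and let $\sigma_j'$ be its quantities (10) at $\pi$. The rank one formulas give
$$V_-(\pi)=V(\pi)+\tfrac12\log(1-\sigma_0),\qquad\sigma'_j=\sigma_j+\frac{b_j^2}{1-\sigma_0}.$$

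Take any $\pi'$ in the domain of $V_-$. Expanding $t_0=\hat a_0^{\mathsf T}H^{-1}H(\pi'-\pi)$ yields
$$(1-\sigma_0)t_0=\zeta+\sum b_jt_j,\qquad\text{where }\zeta=\hat a_0^{\mathsf T}H^{-1}(\pi'-\pi),\quad|\zeta|\le\sqrt{2\sigma_0}.$$
Substituting in (21), we get

(26) $$\sum\mu_jt_j\le\frac{\sigma_0\sqrt{2\sigma_0}}{1-\sigma_0},\qquad\text{where }\mu_j=\sigma_j+\frac{\sigma_0b_j}{1-\sigma_0}\ge\frac{1-2\sigma_0}{1-\sigma_0}\,\sigma_j .$$

For positive $\mu$ and $\sigma'$, minimizing over $t>-1$ shows that
$$\mu t-\sigma'\log(1+t)\ge\sigma'-\mu-\sigma'\log(\sigma'/\mu)\ge-(\sigma'-\mu)^2/\mu .$$
Here $\sigma'_j-\mu_j=b_j(b_j-\sigma_0)/(1-\sigma_0)$ and $(b_j-\sigma_0)^2\le4\sigma_0\sigma_j$. By (25) and (26),
$$\sum\frac{(\sigma'_j-\mu_j)^2}{\mu_j}\le\frac{4\sigma_0^2}{1-2\sigma_0}.$$
Applying (22) to $V_-$ and collecting these estimates,
$$V_-(\pi')-V(\pi)\ge\frac12\log(1-\sigma_0)-\frac{\sigma_0\sqrt{2\sigma_0}}{1-\sigma_0}-\frac{4\sigma_0^2}{1-2\sigma_0}\ge-0.016 .\qquad∎$$

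**Lemma 4.** Under Rule B a stage has at most $500\,d\log(8BL)$ iterations.

*Proof.* After $K$ failed tests there have been $K$ appends and at most $K$ drops. By Lemmas 2 and 3, the minimum of $V$ is at least $0.002K$.

There are at most $50d+1\le51d$ working columns. By (20), the matrix $H(\bar\pi)-\mathrm{Id}$ has trace at most $51dB^2L^2$, and its rank is at most $d$. Hence
$$0.002K\le V(\bar\pi)\le\tfrac d2\log(52B^2L^2).$$
This gives $K+1\le500\,d\log(8BL)$. ∎

**Theorem 1.** Let $C=150d^3$ under Rule A and $C=1125d$ under Rule B. Let $E_s$ be the largest $\eta_k$ in stage $s$.

(a) Every $x_k$ is feasible in NLP, and (5) contains only constraints whose rows are binding at the solution of RM that defines $x_k$. Counting $x^0$, the anchor and the new column, Rule A holds at most $d+3\le m+3$ columns and Rule B at most $50d+3$.

(b) Stage $s$ has at most $C\log(1/\gamma_s)$ iterations. For $s\ge1$ and every $k$ in stage $s+1$,

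(27) $$f^*-f(x_k)\le2G\gamma_s+(1+G)\max\{E_s,E_{s+1}\}.$$

In particular, for every convergent penalty function, $f(x_k)\to f^*$ and every limit point of the $x_k$ solves NLP.

(c) If $E_s\le\gamma_s$ for all $s$, then for all $k$

(28) $$f^*-f(x_k)\le2\sqrt M\,(1+3G)\,e^{-k/(4C)} .$$

*Proof.* Part (a) has been established above.

In stage $s$ we have $B\le L/4$ and $L\ge16M^2\ge16d$. Hence $260d^3BL\le L^5$ and $8BL\le L^{9/4}$. Lemmas 1 and 4 now give the bound on the length of the stage.

In (6) we have $\theta\le\eta_k$, so concavity gives $f^*-f(y)\le(1+G)\eta_k$. Every working column of stage $s$ is a convex combination of columns (6) from that stage. It therefore satisfies $f^*-f(y_j)\le(1+G)E_s$.

The anchor formed at the end of stage $s$ gives weight $\gamma_s$ to $x^0$. It gives weight at most $1/(1+L)\le\gamma_s$ to the old anchor, which is feasible, and the remaining weight to columns generated in the stage. Its error is thus at most $2G\gamma_s+(1+G)E_s$. Each trial solution of stage $s+1$ is a convex combination of this anchor and working columns, which proves (27). Since every stage is finite, $\eta_k\to0$ implies $E_s\to0$, and the rest of (b) follows.

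For (c), let $k$ lie in stage $s+1$ with $s\ge1$. Then
$$k\le C\sum_{j=1}^{s+1}\log(1/\gamma_j)\le4C\log(1/\gamma_s),$$
and (27) bounds the error by $(1+3G)\gamma_s\le(1+3G)e^{-k/(4C)}$. In the first stage the error is at most $1+3G$ and $k\le2C\log(4M)$, so (28) holds there as well. ∎

## Proof of the Lower Bounds

By a *binding method* we mean any method of the following form. It holds a finite list of columns, at first only that of $x^0$. At each iteration it chooses a convex combination $(x,a)$ of the list with $a\le0$, takes $x$ as its trial solution, and chooses a set $I$ of rows in which $a$ vanishes. It receives a maximizer $p$ of (5) for this set and adds $(p,g(p))$ to the list. It may then drop columns or replace them by convex combinations. Both of our rules are binding methods, and so is Murphy's algorithm when it selects exactly the binding rows.

The examples use Zangwill's penalty function [15],
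$$f(x)-r_k\sum_{i\in I}\max\{0,g_i(x)\}^2,$$
with arbitrary $r_k>0$. Each point returned maximizes $f$ on $X$ and satisfies the constraints in $I$. It is therefore an exact maximizer of (5), with $\eta_k=0$. The examples exploit the choice among tied maximizers, which both [9] and Theorem 1 leave free.

The first two results use the program in $(\xi,b)\in\mathbb R\times\mathbb R^m$ given by

(29) $$f=\min\{\xi,1\},\qquad g_i=\max\{|b_i|,|\xi|/2\}-1,\qquad X=[-2,2]\times[-3m,3m]^m .$$

Here $x^0=0$ and $f^*=1$. For a set $I$ we may return any $(1,b)\in X$ with $b\ge\frac12\mathbf 1$ and $b_i\le1$ for $i\in I$. Suppose a combination puts weights $w_j$ on such points $(1,b^j)$ and the remaining weight on $x^0$. Its objective value is then $\sum_jw_j$, and its vector of row values is $\sum_jw_jb^j-\mathbf 1$.

**Theorem 2.** Apply Murphy's algorithm to (29) with $m=3$. For $0<\epsilon\le1/4$, the maximizers can be chosen so that the trial solutions have value at most $1/2$ through the first $\lfloor1/(4\epsilon)\rfloor$ iterations. If exactly the binding rows are selected, the maximizers can be chosen so that this holds forever.

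*Proof.* Let $\rho_k=\epsilon$ in the first case and $\rho_k=2^{-k-2}$ in the second. Put $\beta_1=3$ and $\beta_{k+1}=\beta_k-4\rho_k$. Then $\beta_{k+1}\ge2$ for all $k$ in question. Reading row indices modulo 3, let the $k$th point returned have
$$b^k_{k-1}=1,\qquad b^k_k=\beta_k,\qquad b^k_{k+1}=\beta_k-3\rho_k .$$
The first index set is empty, so $b^1$ may be returned.

Murphy's master maximizes $\sum_jw_j$. We claim that, after $b^k$ is added, its unique optimum puts weight $1/\beta_k$ on $b^k$ and the rest on $x^0$. This is clear for $k=1$.

Suppose the claim holds for $k$. Row $k$ is binding, row $k+1$ has slack at least $\rho_k$, and row $k-1$ has slack at least $1/2$. The next index set is therefore $\{k\}$, and $b^{k+1}$ may be returned. The solution is nondegenerate, so only the columns of $x^0$ and $b^k$ are retained. Row $k+1$ of the next master reads
$$(\beta_k-3\rho_k)w_k+\beta_{k+1}w_{k+1}\le1 .$$
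Since $\beta_{k+1}<\beta_k-3\rho_k$, the feasible solution $w_k=0$, $w_{k+1}=1/\beta_{k+1}$ is the unique optimum. This proves the claim, and the values $1/\beta_k$ are at most $1/2$. ∎

**Theorem 3.** Let $m\ge2$. Suppose a binding method carries at most $m-2$ columns, besides that of $x^0$, from each iteration to the next. On (29) the maximizers can be chosen so that all its trial solutions have value at most $1/2$.

*Proof.* Let $S$ be the span of the $b$-parts of the columns carried. We maintain the property $\mathbf 1\notin S$, which holds initially. It prevents all $m$ rows from binding together, so $I$ is a proper subset of the rows.

The space $S+\mathbb R\mathbf 1$ has dimension at most $m-1$. We can therefore choose $b$ outside it with $1/2<b_i<1$ for $i\in I$ and $2m<b_i<3m$ for $i\notin I$. Then $\mathbf 1\notin S+\mathbb Rb$, and the property persists.

Every point returned has $\sum_ib_i\ge2m$, while every trial solution has $\sum_ib_i\le m$. The total weight on returned points is thus at most $1/2$. ∎

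Counting $x^0$ and the new column, a binding method that always converges must therefore allow $m+1$ columns. Rule A is within two of this number.

**Theorem 4.** For all positive integers $N$ and $K$ there is an NLP with affine constraints for which $d\le3N+2$, $G=3$ and $\log M=O(K+\log N)$, and which has the following property. For every binding method the maximizers can be chosen so that each of its first $NK+1$ trial solutions has error greater than $2^{-K-4}/N$.

*Proof.* The $n=3N+1$ variables are $\xi$ and $u_l,v_l,z_l$ for $l=1,\ldots,N$. Let $f=\min\{\xi,1\}$, $X=[-2,2]^n$ and $x^0=0$. Let $\Theta$ be the set of multiples of $2^{-K}$ in $[0,1]$. For each $l$ we impose

(30) $$\xi+u_l\cos\vartheta+v_l\sin\vartheta-1\le0\quad\text{for }\vartheta\in\Theta,$$

(31) $$\xi+z_l-1\le0 .$$

We also impose the $2n$ bounds defining $X$. Then $f^*=1$ and $m=N(2^K+2)+2n$, and we may take $M=6\sqrt m$.

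All points returned will have $\xi=1$ and all coordinates in $[-1,1]$, so the bounds are never binding. A nonzero trial solution has the form $t\bar p$, where $0<t\le1$ and $\bar p$ is a convex combination of returned points. A row of (30) or (31) can bind at $t\bar p$ only if its value at $\bar p$ is the largest among these rows.

Put $\delta=2^{-K-3}/N$. We return points in $N$ phases of $K$ iterations each. In phase $l$ they satisfy
$$u_j=v_j=0\ \ (j\ne l),\qquad z_j=0\ \ (j<l),\qquad z_j=(2-j/N)\delta\ \ (j\ge l).$$
In particular $z_N=\delta$ at every returned point, so the largest row value at $\bar p$ is positive.

To choose $(u_l,v_l)$ we maintain an interval, which is $[0,1]$ at the start of the phase and is halved at each iteration. Its current midpoint $\mu$ belongs to $\Theta$. On $[0,1]$, a function $u\cos\vartheta+v\sin\vartheta$ is positive on at most one interval and is strictly concave there. Hence at most two rows (30) of block $l$ are binding, and if there are two, their angles are adjacent in $\Theta$. These angles are therefore all at most $\mu$ or all at least $\mu$.

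- In the first case, which includes that of no binding angle, choose $(u_l,v_l)$ so that $u_l\cos\vartheta+v_l\sin\vartheta=\sin(\vartheta-\mu)$. Keep the upper half of the interval.
- Otherwise choose $(u_l,v_l)$ to give $\sin(\mu-\vartheta)$, and keep the lower half.

The returned point satisfies the binding rows of block $l$, all rows (30) of the other blocks, and the rows (31) with index below $l$. It remains to show that no row (31) with index $j\ge l$ is binding. Those with $j>l$ have smaller values at $\bar p$ than row $l$, whose value is $(2-l/N)\delta<2\delta$. To exclude row $l$, let $\lambda$ be the weight in $\bar p$ of the earlier points of phase $l$.

- If $\lambda<1/(2N)$, then $l>1$. Row $l-1$ of (31) has value $(1-\lambda)(2-(l-1)/N)\delta$, which exceeds $(2-l/N)\delta$.
- If $\lambda\ge1/(2N)$, consider the row of block $l$ with angle $\mu$. Each earlier point of the phase has value at least $\sin2^{-K}\ge2^{-K-1}$ in this row. Its value at $\bar p$ is thus at least $2^{-K-2}/N=2\delta$.

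In both cases row $l$ of (31) is not binding, so all $NK$ points may be returned.

Finally, row $N$ of (31) gives $t(1+\delta)\le1$ for every trial solution formed from these points. Its error is $1-t\ge\delta/(1+\delta)>\delta/2$. ∎

When $K\ge\log N$, estimate (28) shows that Rule B reaches the accuracy of Theorem 4 on these programs in $O(NK)$ iterations. Thus, as a worst case bound in terms of $d$, $M$ and the accuracy, the count for Rule B cannot be improved by more than a constant factor within the class of binding methods. The number of constraints in the example grows with the accuracy, and we do not claim that the bound is sharp for fixed $m$. We also leave open whether the rate of Rule B can be attained with the $m+3$ columns of Rule A.
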